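# Convergence rates for the identification of matrix parameters in elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the finite element method of Deckelnick and Hinze for recovering a diffusion matrix by least squares with a fixed Tikhonov parameter. Its convergence was known along subsequences and without a rate. We consider polyhedral domains in any dimension, an $L^2$ misfit, and sources slightly more regular than $H^{-1}$. For all measurements we show that the minima are fractionally differentiable and that the optimal values converge at an algebraic rate. If the measurements contain nondegenerate random noise, however small, then almost surely the minimum is unique and the discrete minima converge to it at an algebraic rate. No source condition or second order condition is assumed. If in addition the optimal states and adjoint states are $C^1$ up to the boundary, the error is quasi-optimal.

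**Mathematics Subject Classification (2020):** 49J20, 49N60, 65N15, 65N21

**Keywords:** Parameter identification, control in the coefficients, variational discretization, fractional regularity, error estimates.

## 1 Introduction

We are concerned with the recovery of the matrix $A=A(x)$ in

$$-\operatorname{div}(A\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega \tag{1.1}$$

from observations of $y$. Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded polyhedral Lipschitz domain. Let $\mathcal S_n$ be the space of symmetric matrices, identify scalars with multiples of the identity, fix $0<a<b$ and put

$$K:=\{A\in\mathcal S_n\mid a\le A\le b\},\qquad \mathcal M:=\{A\in L^\infty(\Omega)^{n,n}\mid A(x)\in K\text{ a.e.}\}.$$

Let $X_h\subset H^1_0(\Omega)$ be the linear finite element spaces on a shape regular family of triangulations of $\Omega$ with maximal diameter $h\le1$, and let $X_0:=H^1_0(\Omega)$. We write $T_h(A,g)\in X_h$ for the Galerkin solution of (1.1). Given sources $f=(f^{(1)},\dots,f^{(N)})$, measurements $z\in L^2(\Omega)^N$ and $\gamma>0$, consider

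$$(P_h)\qquad \min_{A\in\mathcal M}J_h(A):=\frac12\|T_h(A,f)-z\|^2+\frac\gamma2\|A\|^2, \tag{1.2}$$

where $T_h$ acts componentwise and $\|\cdot\|$ is the $L^2$ norm. The state and adjoint state of a solution $A_h$ are $y_h=T_h(A_h,f)$ and $p_h=T_h(A_h,y_h-z)$. For $h=0$ we drop the index and obtain the continuous problem $(P)$. We assume throughout that

$$f^{(i)}=-\operatorname{div}F^{(i)},\qquad F^{(i)}\in H^\sigma(\Omega)^n\quad\text{for some }\sigma\in(0,1). \tag{1.3}$$

Every $L^2$ function has such a representation, with a corresponding bound on the norm.

Deckelnick and Hinze [5] showed that $(P)$ and $(P_h)$ have solutions. Their main result, [5, Theorem 3.4], is that discrete solutions have a subsequence converging in $L^2$ to some solution of $(P)$. The proof uses compactness and gives no rate.

Our aim is a quantitative version of this theorem. For every $z$ we show in Theorem 3.1 that $|\min J_h-\min J|\le Ch^s$ with some $s>0$. Convergence of the whole sequence $(A_h)$ can fail, see Section 4, but it does so only for exceptional measurements. To make this precise, let $(\psi_j)_{j\ge1}$ be an orthonormal basis of $L^2(\Omega)^N$ of Dirichlet eigenfunctions of the Laplacian, ordered by eigenvalue. We say that $z$ contains *nondegenerate noise of order $k>0$* if

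$$z=z^*+\sum_{j\ge1}\alpha_j\psi_j, \tag{1.4}$$

where $z^*\in L^2(\Omega)^N$ is arbitrary, the $\alpha_j$ are independent random variables, $\sum\alpha_j^2<\infty$ almost surely, and $\alpha_j$ has a density bounded by a fixed multiple of $j^k$. An example is Gaussian noise with standard deviations $\delta j^{-k}$, for any $k>\frac12$ and $\delta>0$.

In this situation our main result, Theorem 3.5, shows that almost surely $(P)$ has a unique solution $A$, and that all discrete solutions satisfy

$$\|A_h-A\|+\|y_h-y\|_{H^1}+\|p_h-p\|_{H^1}\le Ch^\beta .$$

The constant depends on the realization of $z$. The exponents $s,\beta>0$ are small, but independent of $\gamma$ and of the size of the data. If moreover $y,p\in C^1(\bar\Omega)^N$, then for small $h$ the factor $h^\beta$ can be replaced by the best approximation error of $(y,p)$, which is $O(h)$ for $H^2$ functions. The setting of [5] also allows curved boundaries, general sources in $H^{-1}$ and an $H^1_0$ misfit; we do not treat these.

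We next compare with earlier work. In [6], Deckelnick and Hinze couple $\gamma\to0$ to the mesh size and the noise level, and obtain rates of convergence to the norm-minimal solution under a projected source condition. Hinze and Quyen [12] prove error bounds for a different, convex functional, again under a source condition. Simon and Wollner [16] carry the compactness argument of [5] over to obstacle problems. For scalar coefficients with an $H^1$ penalty, see Jin and Zhou [13] and the references there. We know of no earlier rate for $(P_h)\to(P)$ that is free of assumptions on the unknown minimum.

Our basic tool is a regularity estimate for minima that is uniform in $h$. The idea of combining a Caccioppoli inequality in the spirit of Evans [9] with a square function estimate of Dorronsoro type [8] is due to Kristensen and Mingione [14]. De Filippis, Kristensen, Mingione and Strong [7] have recently obtained fractional differentiability for minimizers of quasiconvex integrals. In our problem the Tikhonov term only controls the oscillation of $A$, while the errors caused by cutting off grow with $\nabla y$ and $\nabla p$, for which no pointwise bound is available. We overcome this by measuring oscillation in a way that is invariant under all linear substitutions preserving the pairing of states and adjoint states.

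Section 3 also draws on classical ideas. Generic uniqueness and nondegeneracy are obtained from differentiability properties, as in [1, 17]. The error estimate by contradiction follows the pattern of [3], and the curvature term for semidefinite constraints can be found in [2].

## 2 Regularity of a minimum

Constants $c$ depend only on $n,N,a,b,\sigma$ and the shape regularity. Constants $C$ may also depend on $\Omega$ and on upper bounds for $\|F^{(i)}\|_{H^\sigma}$, $\|z\|$, $\gamma$ and $1/\gamma$. For matrices, $A\cdot B=\operatorname{tr}(A^tB)$ and $|A|^2=A\cdot A$. The gradient of a row vector of functions is the matrix whose columns are their gradients. We write $\|\cdot\|_D$ for the norm of $L^2(D)$, and $\Omega_d:=\{x\in\Omega\mid\operatorname{dist}(x,\partial\Omega)>d\}$.

On a ball $D=D(x,r)\subset\Omega$ we denote the mean of $v$ by $\bar v=\langle v\rangle$ and put $v':=v-\bar v$. The norm of $H^{-1}(D)$ is dual to $\|\nabla\cdot\|_D$. We shall use Nečas' inequality $\|v'\|_D\le c\|\nabla v\|_{H^{-1}(D)}$, see [10, Chapter I]; its constant is invariant under scaling.

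Let $\hat X_h$ be the finite element space without boundary conditions and $I_h$ the Lagrange interpolation. For $h=0$ these are $H^1(\Omega)$ and the identity. For smooth $\zeta$ and $v\in\hat X_h$, the $W^{2,\infty}$ interpolation estimate and the equivalence of norms for affine functions give, on each simplex $\mathsf T$,

$$\|\nabla(\zeta v-I_h(\zeta v))\|_{\mathsf T}\le ch\big(\|\nabla\zeta\|_\infty\|\nabla v\|_{\mathsf T}+\|\nabla^2\zeta\|_\infty\|v\|_{\mathsf T}\big). \tag{2.1}$$

Let $0<\rho\le\frac12$, $h\le\rho r/4$ and $D^\rho:=D\setminus D(x,(1-\rho)r)$. Choose $\zeta\in C_0^\infty(D(x,(1-\frac\rho3)r))$ with $0\le\zeta\le1$, $\zeta=1$ on $D(x,(1-\frac{2\rho}3)r)$ and $|\nabla^j\zeta|\le c(\rho r)^{-j}$ for $j=1,2$. If $v\in\hat X_h$ and $\bar v=0$, then $v^\circ:=I_h(\zeta v)\in X_h$ has compact support in $D$ and equals $v$ on $D\setminus D^\rho$. By (2.1) and Poincaré's inequality,

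$$\big\|\nabla v-\nabla v^\circ-(1-\zeta)\nabla v+v\nabla\zeta\big\|_D\le \frac{ch}{\rho^2r}\|\nabla v\|_D,\qquad \|\nabla v^\circ\|\le\frac c\rho\|\nabla v\|_D. \tag{2.2}$$

**Lemma 2.1.** *There is $\theta>0$, with the same dependence as $c$, such that the following holds. If $D(x,d)\subset\Omega$, $8h\le r\le d\le1$, and $A,B\in\mathcal M$ agree outside $D=D(x,r)$, then*

$$\|T_h(B,f)-T_h(A,f)\|^2\le C(r/d)^\theta\|\nabla T_h(A,f)\|_D^2 .$$

*Proof.* We use Widman's hole filling argument [18]. Let $\|g\|\le1$, $u=T_h(B,g)$ and $\Psi(R)=\|\nabla u\|^2_{D(x,R)}$. For $r\le R\le d$, test with $(u-\bar u)^\circ$, formed on $D(x,R)$ with $\rho=\frac12$. This gives

$$\Psi(R/2)\le c\big(R+(\Psi(R)-\Psi(R/2))^{1/2}\big)\Psi(R)^{1/2}\le\tfrac12\Psi(R)+c\big(\Psi(R)-\Psi(R/2)+R^2\big).$$

Hence $\Psi(R/2)\le\frac{c+1/2}{c+1}\Psi(R)+R^2$, and iteration yields $\Psi(r)\le C(r/d)^\theta$. The claim follows from

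$$(g,T_h(B,f)-T_h(A,f))=\int_D(A-B)\nabla T_h(A,f)\cdot\nabla u\,dx.\qquad\square$$

The next lemma replaces an oscillating matrix by a constant one that nearly maps the mean field to the mean flux. This constant matrix keeps a distance from the bounds $a$ and $b$ that is governed by the oscillation. From now on $m:=2N$.

**Lemma 2.2.** *Let $A\in\mathcal M$, $E\in L^2(D)^{n,m}$, $\Sigma=AE$, and let $\lambda>0$ satisfy $|\langle (E')^t\Sigma'\rangle|\le\lambda$. Put*

$$M=\langle (A')^2\rangle,\qquad W=M^{1/2}\bar E,\qquad V_0=\langle (E')^tE'+(\Sigma')^t\Sigma'\rangle .$$

*Then $|W|^2\le c\operatorname{tr}V_0$ and $V_0\le c(W^tW+\lambda)$. Furthermore, there is $B_0\in\mathcal S_n$ such that, with $Z_0:=\bar\Sigma-B_0\bar E$,*

$$a+ab^{-2}M\le B_0\le\bar A\le b-ab^{-2}M,\qquad |Z_0|^2+|\bar E^tZ_0|\le c\lambda. \tag{2.3}$$

*Proof.* Let $P=\langle AE'\rangle$, $H=\langle (E')^tAE'\rangle$ and $\Gamma=\langle (E')^t\Sigma'\rangle$. From $\Sigma=A\bar E+AE'$ we obtain

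$$\bar\Sigma=\bar A\bar E+P,\qquad \Sigma'=A'\bar E+(AE')',\qquad P^t\bar E=\Gamma-H. \tag{2.4}$$

For $\mu\in\mathbb R^m$ we have $\langle|A'\bar E\mu|^2\rangle=|W\mu|^2$, so the second identity gives the bound for $|W|$. Since $P=\langle A'E'\rangle$, the third gives

$$a\langle|E'\mu|^2\rangle\le\lambda|\mu|^2+\langle|E'\mu|^2\rangle^{1/2}|W\mu|.$$

Together with the second identity this proves the bound for $V_0$.

We also have $P=\langle(A-a)E'\rangle$ and $0\le A-a\le(1-\frac ab)A$. By the Cauchy–Schwarz inequality,

$$(\xi\cdot P\mu)^2\le(1-\tfrac ab)\,\big((\bar A-a)\xi\cdot\xi\big)\,(H\mu\cdot\mu),\qquad\xi\in\mathbb R^n .$$

The choice $\mu=(H+\lambda)^{-1}P^t\xi$ shows that $P(H+\lambda)^{-1}P^t\le(1-\frac ab)(\bar A-a)$. Therefore

$$B_0:=\bar A-P(H+\lambda)^{-1}P^t$$

satisfies $a+\frac ab(\bar A-a)\le B_0\le\bar A$. Since $M\le\langle(A-a)^2\rangle\le b(\bar A-a)$, and likewise $M\le b(b-\bar A)$, the first part of (2.3) follows.

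Finally, (2.4) yields

$$Z_0=P(H+\lambda)^{-1}(\lambda+\Gamma),\qquad \bar E^tZ_0=(\Gamma^t-H)(H+\lambda)^{-1}(\lambda+\Gamma).$$

The operator norms of $P(H+\lambda)^{-1/2}$ and $(\Gamma^t-H)(H+\lambda)^{-1}$ are at most $\sqrt b$ and $2$. This gives the second part. $\square$

We now introduce the invariant measure of oscillation. For positive semidefinite $V\in\mathcal S_m$ let

$$\eta:=\begin{pmatrix}0&I_N\\ I_N&0\end{pmatrix},\qquad \mathcal G:=\{S\in\mathbb R^{m,m}\mid S\eta S^t=\eta\},\qquad \nu(V):=\inf_{S\in\mathcal G}\operatorname{tr}(S^tVS).$$

The function $\nu$ is monotone, homogeneous of degree one and upper semicontinuous. As $\mathcal G$ is a group, $\nu(S^tVS)=\nu(V)$ for $S\in\mathcal G$.

If $V>0$, then $\Theta=V^{1/2}\eta V^{1/2}$ has signature $(N,N)$, so that $\operatorname{sign}\Theta=O\eta O^t$ for an orthogonal $O$. The matrix $S=V^{-1/2}(\Theta^2)^{1/4}O$ belongs to $\mathcal G$ and shows that $\nu(V)\le\sqrt m\,|\Theta|$. For $V=W^tW+\lambda$ we have $|\Theta|^2=\operatorname{tr}(V\eta V\eta)=|W\eta W^t|^2+2\lambda|W|^2+m\lambda^2$, whence

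$$\nu(W^tW+\lambda)\le c\big(|W\eta W^t|+\sqrt\lambda\,|W|+\lambda\big). \tag{2.5}$$

Fix $h\in[0,1]$ and a solution of $(P_h)$. Until the end of the proof of Theorem 2.4 we denote it by $A$, and its state and adjoint state by $y,p$. Put $U=(y,p)\in X_h^m$, $E=\nabla U$ and $\Sigma=AE$. By (1.3) there is $G$ with $\|G\|_{H^\sigma}\le C$ and $-\operatorname{div}G=(f,y-z)$, so that

$$\int_\Omega(\Sigma-G)^t\nabla v\,dx=0\qquad\text{for all }v\in X_h. \tag{2.6}$$

The function $\kappa(x)=\int_\Omega|G(x)-G(\tilde x)|^2|x-\tilde x|^{-n-2\sigma}d\tilde x$ satisfies $\|\kappa\|_{L^1}\le C$. On $D=D(x,r)$ we define

$$\delta(x,r):=r^{2\sigma}\langle\kappa\rangle,\qquad V(x,r):=V_0+\delta(x,r),\qquad e(x,r):=\gamma\langle|A'|^2\rangle+\nu(V(x,r)),$$

with $V_0$ as in Lemma 2.2. Note that $\langle|G'|^2\rangle\le c\delta$. For $S\in\mathcal G$ and $Y:=(ES,\Sigma S)$ we have

$$\operatorname{tr}(S^tVS)=\langle|Y'|^2\rangle+\delta|S|^2. \tag{2.7}$$

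**Lemma 2.3.** *Let $0<t\le\min\{1,a/(4b^2)\}$, $0<\rho\le\frac12$, $h\le\rho^3r$, $r\le d\le1$ and $D(x,d)\subset\Omega$. Then for every $S\in\mathcal G$*

$$e(x,r)\le ct\langle|Y'|^2\rangle+ct^{-3}\Lambda+Ct^{-1}(r/d)^\theta\langle|\nabla y|^2\rangle,$$

*where the constants do not depend on $S$, and*

$$\Lambda:=\langle1_{D^\rho}|Y'|^2\rangle+\rho\langle|Y'|^2\rangle+\rho^{-4}\big(r^{-n-2}\|Y'\|^2_{H^{-1}(D)}+\delta|S|^2\big).$$

*Proof.* In this proof $U,E,\Sigma,G$ stand for $US,ES,\Sigma S,GS$, while $y$, $\delta$ and $V$ keep their meaning. Then (2.6) still holds, and $\langle|G'|^2\rangle\le c\delta|S|^2$.

*Step 1:* We construct $w\in X_h^m$ and $\tau\in L^2(\Omega)^{n,m}$, both vanishing outside $D$, such that

$$\int_D\tau^t\nabla v\,dx=0\quad\text{for all } v\in\hat X_h,\qquad \langle|E'-\nabla w|^2+|\Sigma'-\tau|^2\rangle\le c\Lambda. \tag{2.8}$$

Subtracting affine functions from $U$ gives $v\in\hat X_h^m$ with $\bar v=0$ and $\nabla v=E'$. Let $w=v^\circ$. The bound for $E'-\nabla w$ follows from (2.2) and Nečas' inequality.

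Next choose a new $v\in\hat X_h^m$ with $\bar v=0$, such that $\nabla v$ is the $L^2(D)$ projection of $\Sigma'$ onto the gradients of $\hat X_h^m$. Then $\tau:=1_D(\Sigma'-\nabla v)$ has the required orthogonality. By (2.6),

$$\|\nabla v\|_D^2=\int_D\Sigma'\cdot(\nabla v-\nabla v^\circ)\,dx+\int_DG'\cdot\nabla v^\circ dx .$$

The entries of $v\nabla\zeta$ lie in $H^1_0(D)$, and $\|\nabla(v\nabla\zeta)\|\le c\rho^{-2}r^{-1}\|\nabla v\|_D$. Thus (2.2) gives

$$\|\nabla v\|_D\le c\big(\|\Sigma'\|_{D^\rho}+\rho\|\Sigma'\|_D+\rho^{-2}r^{-1}\|\Sigma'\|_{H^{-1}(D)}+\rho^{-1}\|G'\|_D\big),$$

which proves (2.8). Since $\hat X_h$ contains the affine functions, both $E'-\nabla w$ and $\Sigma'-\tau$ have mean zero on $D$.

*Step 2:* We choose a competitor. By (2.8),

$$|\langle (E')^t\Sigma'\rangle|=|\langle (E')^t(\Sigma'-\tau)\rangle|\le c_1\big(t^2\langle|Y'|^2\rangle+t^{-2}\Lambda\big)$$

with a constant $c_1\ge1$ of the same type as $c$. Let $\lambda$ be any number larger than the right hand side and apply Lemma 2.2. In particular $t^2|W|^2\le c\lambda$. Put

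$$B_1:=B_0+tM^{1/2}OM^{1/2},\qquad O:=\frac{W\eta W^t}{|W\eta W^t|},$$

with $O=0$ if the denominator vanishes. By (2.3), $a\le B_1\le\bar A+tM\le b$. Hence the function $B$ that equals $B_1$ in $D$ and $A$ elsewhere lies in $\mathcal M$.

Moreover, $|B_1|^2\le|\bar A+tM|^2\le|\bar A|^2+2bt\operatorname{tr}M$, while $\langle|A|^2\rangle=|\bar A|^2+\operatorname{tr}M$. With $Z:=\bar\Sigma-B_1\bar E=Z_0-tM^{1/2}OW$ we obtain

$$|B_1|^2-\langle|A|^2\rangle\le-\tfrac12\langle|A'|^2\rangle,\qquad |Z|^2\le c\lambda,\qquad \eta\cdot\bar E^tZ\le c\lambda-t|W\eta W^t|. \tag{2.9}$$

*Step 3:* We compute the change of the misfit. Let $y_B=T_h(B,f)$, $U_B=T_h(B,-\operatorname{div}G)$ and

$$\Delta:=\int_\Omega G^t\nabla(U_B-U)\,dx\in\mathcal S_m .$$

Then $\Delta=S^t\Delta_0S$, where $\Delta_0$ is the corresponding matrix for $S=I$. Since $S\in\mathcal G$ and $\Delta_0$ is symmetric,

$$\eta\cdot\Delta=\eta\cdot\Delta_0=2(y-z,y_B-y). \tag{2.10}$$

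Set $\tilde U=U-w$, $u=U_B-\tilde U$ and $\mathcal Z=\Sigma-\tau-B\nabla\tilde U$. The field $\mathcal Z$ vanishes outside $D$, and in $D$

$$\nabla\tilde U=\bar E+(E'-\nabla w),\qquad \mathcal Z=Z+(\Sigma'-\tau)-B_1(E'-\nabla w).$$

By (2.6) and (2.8), the fields $G$, $B\nabla U_B$ and $B\nabla\tilde U+\mathcal Z$ have the same action on $\nabla X_h$. Hence so do $B\nabla u$ and $\mathcal Z$. It follows that $\|\nabla u\|\le c\|\mathcal Z\|$ and

$$\Delta=\int_\Omega G^t(\nabla u-\nabla w)\,dx=\int_D\big((\nabla\tilde U)^t\mathcal Z+\mathcal Z^t\nabla u-(G')^t\nabla w\big)dx .$$

In the first term, the products of a constant with a function of mean zero drop out. Therefore

$$\big||D|^{-1}\Delta-\bar E^tZ\big|\le c\big(\Lambda+|Z|^2+\Lambda^{1/2}\langle|Y'|^2\rangle^{1/2}\big)\le c\lambda. \tag{2.11}$$

*Step 4:* The minimality of $A$ and (2.10) give

$$0\le2\big(J_h(B)-J_h(A)\big)=\eta\cdot\Delta+\|y_B-y\|^2+\gamma|D|\big(|B_1|^2-\langle|A|^2\rangle\big).$$

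Inserting (2.9), (2.11) and Lemma 2.1 we find

$$t|W\eta W^t|+\frac\gamma2\langle|A'|^2\rangle\le c\lambda+C(r/d)^\theta\langle|\nabla y|^2\rangle .$$

Lemma 2.2 and $\delta|S|^2\le\lambda$ show that $S^tVS\le c(W^tW+\lambda)$. By (2.5),

$$\nu(V)=\nu(S^tVS)\le c\big(|W\eta W^t|+\lambda/t\big).$$

It remains to combine the last two estimates and let $\lambda$ decrease to its lower bound. $\square$

**Theorem 2.4.** *There is $s_0\in(0,\frac18]$, with the same dependence as $c$, such that every solution $A$ of $(P_h)$, $0\le h\le1$, extended by $a$ outside $\Omega$, satisfies*

$$\|A(\cdot+\xi)-A\|_{\mathbb R^n}\le Cr^{s_0}\qquad\text{whenever }\max\{|\xi|,h\}\le r\le1 .$$

*In particular, every solution of $(P)$ belongs to $H^{s'}(\Omega)^{n,n}$ for all $s'<s_0$.*

*Proof. Step 1:* Let $R>0$ and $r_l=2^{-l}R$. We claim that for $v\in L^2(\mathbb R^n)$

$$\sum_{l\ge1}\int_{\mathbb R^n}r_l^{-n-2}\big\|v-\langle v\rangle_{D(x,r_l)}\big\|^2_{H^{-1}(D(x,r_l))}dx\le c\|v\|_{\mathbb R^n}^2. \tag{2.12}$$

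Let $\mathcal L:L^2(D(0,1))\to H^{-1}(D(0,1))$ be the map that subtracts the mean. By scaling, the integrand is $\|\mathcal Lv(x+r_l\,\cdot)\|_{H^{-1}}^2$. By Plancherel's theorem in $x$, its integral equals

$$\int\phi(r_l\xi)|\hat v(\xi)|^2d\xi,\qquad \phi(\xi):=\|\mathcal L e^{i\xi\cdot}\|^2_{H^{-1}}.$$

We have $\phi(\xi)\le c|\xi|^2$ because $\mathcal L1=0$. We also have $\phi(\xi)\le c|\xi|^{-2}$, because $e^{i\xi\cdot x}$ is the divergence of a field of modulus $|\xi|^{-1}$. Hence $\sum_l\phi(r_l\xi)\le c$, and (2.12) follows.

*Step 2:* For $R\le d\le1$ put $\mathcal E(R):=\int_{\Omega_{2d-R}}e(x,R)\,dx$. Since $\nu(V)\le\operatorname{tr}V$, we have $\mathcal E(R)\le C$. Let $L\in\mathbb N$ and assume $h\le\rho^32^{-L}R$. Fix $x_0\in\Omega_{2d-R}$ and $S\in\mathcal G$, and let

$$v=1_{D(x_0,R)}\big(Y-\langle Y\rangle_{D(x_0,R)}\big).$$

On the balls $D(x,r_l)$ with $x\in D(x_0,R/2)$ and $l\ge1$ we have $Y'=v'$, so that

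$$\langle|Y'|^2\rangle\le\langle|v|^2\rangle,\qquad \langle1_{D^\rho}|Y'|^2\rangle\le2\langle1_{D^\rho}|v|^2\rangle+c\rho\langle|v|^2\rangle .$$

By Fubini's theorem, the integrals of these quantities over $x\in D(x_0,R/2)$ are at most $\|v\|^2$ and $c\rho\|v\|^2$. The integral of $\delta(x,r_l)$ is at most $c4^{-l\sigma}R^n\delta(x_0,R)$. Using (2.12) and (2.7) we obtain

$$\frac1L\sum_{l=1}^L\int_{D(x_0,R/2)}\big(t\langle|Y'|^2\rangle+t^{-3}\Lambda\big)(x,r_l)\,dx\le c\epsilon R^n\operatorname{tr}\big(S^tV(x_0,R)S\big),$$

where $\epsilon=t+t^{-3}\rho+t^{-3}\rho^{-4}L^{-1}$.

Apply Lemma 2.3 at the points $x\in D(x_0,R/2)\cap\Omega_{2d-r_l}$. Its left hand side and its last term do not depend on $S$, so we may take the infimum over $S$. We then integrate over $x_0\in\Omega_{2d-R}$. Since $D(x,R/2)\subset\Omega_{2d-R}$ for all $x\in\Omega_{2d-r_l}$, the result is

$$\frac1L\sum_{l=1}^L\mathcal E(r_l)\le c\epsilon\,\mathcal E(R)+Ct^{-1}(R/d)^\theta .$$

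Now fix $t$, then $\rho$, then $L$, so that $c\epsilon\le\frac12$. Whenever $\rho^{-3}2^Lh\le R\le d$, there is thus an $l\in\{1,\dots,L\}$ with

$$\mathcal E(2^{-l}R)\le\tfrac12\mathcal E(R)+C(R/d)^\theta. \tag{2.13}$$

*Step 3:* It suffices to consider small $r>0$. Put $d=r^{1/4}$ and $R_0=r^{1/2}$. Use (2.13) to pass from $R_j$ to $R_{j+1}$ as long as $R_j\ge\rho^{-3}2^Lr$. The final radius satisfies $8r\le R_j\le cr$ and $R_j\ge2^{-jL}R_0$. Hence

$$\mathcal E(R_j)\le C(2^{-j}+r^{\theta/4})\le C(r^{1/(2L)}+r^{\theta/4}).$$

For $|\xi|\le r$ and $x\in\Omega_{2d}$ we have

$$\|A(\cdot+\xi)-A\|_{D(x,r)}\le2\|A-\langle A\rangle_{D(x,R_j)}\|_{D(x,R_j)}.$$

Squaring and integrating over $x$ gives $\|A(\cdot+\xi)-A\|^2_{\Omega_{3d}}\le C\mathcal E(R_j)$. Outside $\Omega_{3d}$ the difference is bounded and supported in a set of measure at most $Cd$. The theorem follows with $2s_0=\min\{\frac1{2L},\frac\theta4,\frac14\}$. $\square$

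We recall Meyers' estimate in the form given by Gröger [11]. For all $q>2$ sufficiently close to $2$, depending on $\Omega,a,b$,

$$\|\nabla T(B,-\operatorname{div}G)\|_{L^q}\le C\|G\|_{L^q}\qquad\text{for all }B\in\mathcal M. \tag{2.14}$$

We fix such a $q$ with $H^\sigma(\Omega)\subset L^q(\Omega)$ and put $s:=\min\{\sigma,s_0(1-\frac2q)\}$.

**Corollary 2.5.** *Let $B$ solve $(P_h)$, $0\le h\le1$, and let $u=T(B,-\operatorname{div}G)$ with $\|G\|_{H^\sigma}\le1$. Extend $u$ by zero and denote by $u_r$ its mollification at scale $r>0$. Then*

$$\|u-u_r\|_{H^1(\mathbb R^n)}+r\|\nabla^2u_r\|_{\mathbb R^n}\le Cr^s\qquad\text{for }h\le r\le1 .$$

*Proof.* Write $\delta_\xi u=u(\cdot+\xi)-u$. It is enough to show $\|\nabla\delta_\xi u\|_{\mathbb R^n}\le Cr^s$ for $|\xi|\le r<1$. Let $d=\sqrt r$. In $\Omega_d$,

$$\operatorname{div}(B\nabla\delta_\xi u)=\operatorname{div}\big(\delta_\xi G-(\delta_\xi B)\nabla u(\cdot+\xi)\big).$$

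Caccioppoli's inequality, Hölder's inequality, (2.14) and Theorem 2.4 give

$$\|\nabla\delta_\xi u\|_{\Omega_{2d}}\le C\big(d^{-1}\|\delta_\xi u\|+\|\delta_\xi G\|_{\Omega_d}+\|\delta_\xi B\|^{1-2/q}\big)\le Cr^s .$$

The rest of the support of $\delta_\xi u$ has measure at most $Cd$. By (2.14) it contributes at most $Cd^{1/2-1/q}\le Cr^s$. $\square$

## 3 Finite element error estimates

We abbreviate $y_B:=T(B,f)$ and begin with estimates that hold for all measurements.

**Theorem 3.1.** *Let $A$ solve $(P)$ and let $A_h$ solve $(P_h)$. Then*

$$|J_h(A_h)-J(A)|+|J(A_h)-J(A)|+\|y_h-y_{A_h}\|_{H^1}\le Ch^s .$$

*Proof.* The Scott–Zhang operator $\Pi_h$ of [15] is uniformly bounded in $H^1(\Omega)$, maps $H^1_0(\Omega)$ into $X_h$, and satisfies $\|v-\Pi_hv\|_{H^1}\le Ch\|\nabla^2v\|$. Let $B\in\{A,A_h\}$ and let $u$ be as in Corollary 2.5. Taking $r=h$ there, we get

$$\|u-\Pi_hu\|_{H^1}\le C\big(\|u-u_r\|_{H^1}+h\|\nabla^2u_r\|\big)\le Ch^s. \tag{3.1}$$

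By Céa's lemma, $\|T_h(B,f)-y_B\|_{H^1}\le Ch^s$, and so $|J_h(B)-J(B)|\le Ch^s$ for both choices of $B$. Consequently

$$J(A)\le J(A_h)\le J_h(A_h)+Ch^s\le J_h(A)+Ch^s\le J(A)+Ch^s .\qquad\square$$

To pass from values to coefficients we use an exact expansion. For $h\ge0$ and $A,B\in\mathcal M$ put

$$\hat y=T_h(A,f),\quad \hat p=T_h(A,\hat y-z),\quad w=T_h(B,f)-\hat y,\quad \hat Q=\sum_{i=1}^N\nabla\hat y^{(i)}\otimes\nabla\hat p^{(i)},$$

where $\otimes$ is the symmetrized tensor product. Since $(\hat y-z,w)=-\int_\Omega(B-A)\nabla(\hat y+w)\cdot\nabla\hat p\,dx$, we have

$$J_h(B)-J_h(A)=\int_\Omega(\gamma A-\hat Q)\cdot(B-A)\,dx+\frac\gamma2\|B-A\|^2+\frac12\|w\|^2-\int_\Omega(B-A)\nabla w\cdot\nabla\hat p\,dx. \tag{3.2}$$

If $h=0$ and $A$ solves $(P)$, we write $Q$ for $\hat Q$. The first term is then $J'(A)(B-A)\ge0$. By [5, Theorem 2.4], $A=P_K(Q/\gamma)$, where $P_K$ projects each eigenvalue onto $[a,b]$.

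**Lemma 3.2.** *Let $A$ solve $(P)$ and let $A_h$ solve $(P_h)$. Then*

$$\|A_h-A\|^2\le C\big(J(A_h)-J(A)+h^s+\|y_{A_h}-y_A\|^{s/2}\big).$$

*This remains true if $z$ and $\gamma$ differ between the two problems, with $C$ depending on bounds for both sets of data.*

*Proof.* Let $w=y_{A_h}-y_A$. By (3.2) for the continuous functional,

$$\frac\gamma2\|A_h-A\|^2\le J(A_h)-J(A)+C\|\nabla w\|.$$

Corollary 2.5, applied to both states, gives $\|\nabla w\|\le C(r^s+r^{-1}\|w\|)$ for $h\le r\le1$. Choose $r=\min\{1,h+\|w\|^{1/2}\}$. $\square$

Thus every discrete solution is close to an exact solution for slightly perturbed data.

**Corollary 3.3.** *Let $A_h$ solve $(P_h)$, and put $t=h^{s/2}$, $\tilde z=(z+ty_h)/(1+t)$, $\tilde\gamma=\gamma/(1+t)$. Every solution $\tilde A$ of $(P)$ with data $(\tilde z,\tilde\gamma)$ satisfies $\|A_h-\tilde A\|\le Ch^{s^2/16}$.*

*Proof.* Up to the factor $1+t$ and an additive constant, the perturbed functional is $\tilde J(B)=J(B)+\frac t2\|y_B-y_h\|^2$. By Theorem 3.1,

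$$\min J+\frac t2\|y_{\tilde A}-y_h\|^2\le\tilde J(\tilde A)\le\tilde J(A_h)\le\min J+Ch^s .$$

Hence $\tilde J(A_h)-\tilde J(\tilde A)\le Ch^s$ and $\|y_{\tilde A}-y_{A_h}\|\le Ch^{s/4}$. Now apply Lemma 3.2. $\square$

We next show that noise produces a growth property of $J$.

**Lemma 3.4.** *Let $z$ contain nondegenerate noise of order $k$ as in (1.4). Almost surely there is $C_z<\infty$ such that for every solution $A$ of $(P)$*

$$(y_B-y_A,\psi_j)^2\le C_z\,j^{k+2}\big(J(B)-J(A)\big)\qquad\text{for all }B\in\mathcal M,\ j\ge1. \tag{3.3}$$

*Proof.* The function

$$\Phi(z):=\frac12\|z\|^2-\min J=\max_{B\in\mathcal M}\Big((z,y_B)-\frac12\|y_B\|^2-\frac\gamma2\|B\|^2\Big)$$

is convex, with Lipschitz constant at most $C_1=\sup_B\|y_B\|$. Define the Borel functions

$$\mu_j(z):=\sup_{t>0}t^{-2}\big(\Phi(z+t\psi_j)+\Phi(z-t\psi_j)-2\Phi(z)\big).$$

On a line in direction $\psi_j$, the second derivative of $\Phi$ is a nonnegative measure of mass at most $2C_1$, and $\mu_j$ is at most twice its Hardy–Littlewood maximal function. By the weak type $(1,1)$ inequality, the set $\{\mu_j>\ell\}$ meets each such line in a set of length at most $cC_1/\ell$.

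Conditioning on the $\alpha_i$ with $i\ne j$ gives $\mathbb P(\mu_j>\ell)\le C_2j^k/\ell$, with $C_2$ independent of $j$ and $\ell$. So all $\mu_j$ are finite almost surely, and the Borel–Cantelli lemma shows that $\sup_jj^{-k-2}\mu_j<\infty$ almost surely.

Let $\epsilon=J(B)-J(A)$. Adding the inequalities

$$\Phi(z\pm t\psi_j)\ge\Phi(z)-\epsilon\pm t(y_B,\psi_j),\qquad \Phi(z\mp t\psi_j)\ge\Phi(z)\mp t(y_A,\psi_j)$$

yields $|(y_B-y_A,\psi_j)|\le\mu_jt+\epsilon/t$. Minimization over $t$ proves (3.3). $\square$

We can now prove the main result.

**Theorem 3.5.** *Assume (1.3) and let $\gamma>0$. Suppose that $z$ has property (3.3), which holds almost surely if $z$ contains nondegenerate noise of order $k$. Then $(P)$ has exactly one solution $A$. For any solution $A_h$ of $(P_h)$, the error*

$$\operatorname{err}_h:=\|A_h-A\|+\|y_h-y\|_{H^1}+\|p_h-p\|_{H^1}$$

*satisfies the following bounds, with constants that depend on the data but not on $h$ or $A_h$.*

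*(a) For all $0<h\le1$,*

$$\operatorname{err}_h\le Ch^\beta,\qquad \beta=\frac{(1-2/q)\,s^2}{4(n(k+3)+2)} .$$

*(b) If $y,p\in C^1(\bar\Omega)^N$, then for all sufficiently small $h$*

$$\operatorname{err}_h\le C\varepsilon_h,\qquad\varepsilon_h:=\inf_{v\in X_h^{2N}}\|(y,p)-v\|_{H^1}.$$

*In particular $\operatorname{err}_h\le Ch$ if $y,p$ also belong to $H^2(\Omega)^N$.*

Since $\operatorname{err}_h\ge\varepsilon_h$, the bound in (b) is best possible up to the constant.

*Proof.* Two solutions of $(P)$ have the same state by (3.3), and therefore coincide by (3.2).

Subtracting the continuous from the discrete state and adjoint equations gives, as in Strang's lemma,

$$\|y_h-y\|_{H^1}+\|p_h-p\|_{H^1}\le C\big(\varepsilon_h+\|(A_h-A)\nabla(y,p)\|\big). \tag{3.4}$$

Let $w=y_{A_h}-y$. It is bounded in $H^1_0(\Omega)^N$, and the eigenvalue of $\psi_j$ is at least $C^{-1}j^{2/n}$. Hence (3.3) and Theorem 3.1 imply

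$$\|w\|^2\le C\big(l^{k+3}h^s+l^{-2/n}\big)\qquad\text{for all }l\in\mathbb N.$$

Balancing the two terms gives $\|w\|\le Ch^{s/(n(k+3)+2)}$. By Lemma 3.2, $\|A_h-A\|^{1-2/q}\le Ch^\beta$. By (3.1) and (2.14), the right hand side of (3.4) is at most $C(h^s+\|A_h-A\|^{1-2/q})$. This proves (a).

For (b) it suffices, by (3.4), to show that $\|A_h-A\|\le C\varepsilon_h$ for small $h$. Suppose instead that along a sequence $h\to0$ we have $t:=\|A_h-A\|>0$ and $\varepsilon_h/t\to0$. By (a), $t\to0$. Passing to a subsequence,

$$A_h\to A\ \text{ a.e.},\qquad H_h:=(A_h-A)/t\rightharpoonup H\ \text{ in }L^2,\qquad\|H\|\le1 .$$

*Step 1:* We describe the effect of oscillations in $H_h$. For $\xi\in C(\bar\Omega)^n$ define $v_h[\xi]\in X_h$ and $v[\xi]\in H^1_0(\Omega)$ by

$$A_h\nabla v_h[\xi]+H_h\xi\perp\nabla X_h,\qquad A\nabla v[\xi]+H\xi\perp\nabla H^1_0(\Omega).$$

Then $\|\nabla v_h[\xi]\|\le\|\xi\|_\infty/a$. Since $A_h\to A$ boundedly a.e., $v_h[\xi]\rightharpoonup v[\xi]$ in $H^1_0(\Omega)$. Put $d_h[\xi]=\nabla(v_h[\xi]-v[\xi])$. By separability, along a further subsequence the limit

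$$\mathcal D(\xi,\tilde\xi):=\lim\int_\Omega A_hd_h[\xi]\cdot d_h[\tilde\xi]\,dx$$

exists for all $\xi,\tilde\xi$. It is a symmetric positive semidefinite bilinear form.

We localize it by the discrete div–curl argument of [5]. For smooth $\varphi$, the $H^1$ distance of $\varphi(v_h[\tilde\xi]-v[\tilde\xi])$ from $X_h$ tends to zero, by (2.1) and the approximation property of $X_h$. Also, $v_h[\tilde\xi]\to v[\tilde\xi]$ and $A_h\nabla v[\xi]\to A\nabla v[\xi]$ strongly in $L^2$. The equation for $v_h[\xi]$ therefore gives

$$\lim\int_\Omega\varphi\,\big(A_hd_h[\xi]+H_h\xi\big)\cdot d_h[\tilde\xi]\,dx=0 .$$

By density this holds for all $\varphi\in C(\bar\Omega)$. Using it first with $\varphi=1$ and then with general $\varphi$, we find

$$\mathcal D(\xi,\tilde\xi)=-\lim\int_\Omega H_h\xi\cdot d_h[\tilde\xi]\,dx,\qquad \mathcal D(\varphi\xi,\tilde\xi)=\lim\int_\Omega\varphi A_hd_h[\xi]\cdot d_h[\tilde\xi]\,dx=\mathcal D(\xi,\varphi\tilde\xi). \tag{3.5}$$

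Expanding in the standard basis of $\mathbb R^n$ shows that $\mathcal D(\xi,\tilde\xi)$ is a linear function of the field $\xi\otimes\tilde\xi$.

Define the continuous matrix fields $M_a=(\gamma a-Q)_+^{1/2}$ and $M_b=(Q-\gamma b)_+^{1/2}$. From $A=P_K(Q/\gamma)$ we get

$$\gamma A-Q=M_a^2-M_b^2,\qquad (A-a)M_a=0,\qquad (b-A)M_b=0 .$$

The field $Q+M_a^2$ is positive definite and has a continuous square root. Denoting the columns of $M_a$ by $\xi_1,\dots,\xi_n$, we conclude that

$$\sum_{i=1}^N\mathcal D(\nabla y^{(i)},\nabla p^{(i)})\ge-\sum_{l=1}^n\mathcal D(\xi_l,\xi_l). \tag{3.6}$$

*Step 2:* We use (3.2) with $B=A_h$; its left hand side is nonpositive. We have

$$\|\hat y-y\|_{H^1}+\|\hat p-p\|_{H^1}\le C\varepsilon_h,\qquad \big\|y_h^{(i)}-\hat y^{(i)}-t\,v_h[\nabla y^{(i)}]\big\|_{H^1}\le C\varepsilon_h .$$

The functions $\nabla y$, $\nabla p$ and $A_h-A$ are uniformly bounded. So replacing $\hat y,\hat p,w^{(i)}$ in (3.2) by $y,p,t\,v_h[\nabla y^{(i)}]$ causes an error $O(t\varepsilon_h+\varepsilon_h^2)=o(t^2)$.

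Let $u^{(i)}=v[\nabla y^{(i)}]$ and

$$\mathcal Q(H):=\frac12\|u\|^2-\int_\Omega H\nabla u\cdot\nabla p\,dx.$$

Both $u$ and $\mathcal Q(H)$ depend continuously on $H\in L^2$. Dividing by $t^2$ and using (3.5) and (3.6), we obtain

$$\limsup\frac1{t^2}\int_\Omega\big(M_a^2\cdot(A_h-a)+M_b^2\cdot(b-A_h)\big)dx+\frac\gamma2+\mathcal Q(H)\le\sum_{l=1}^n\mathcal D(\xi_l,\xi_l). \tag{3.7}$$

*Step 3:* The constraint $A_h\ge a$ absorbs the right hand side of (3.7). Let $\xi$ be a column of $M_a$, so that $(A_h-a)\xi=tH_h\xi$, and let $\chi\in L^2(\Omega)^n$. We expand the inequality

$$\int_\Omega(A_h-a)\big(\xi/t+d_h[\xi]-\chi\big)\cdot\big(\xi/t+d_h[\xi]-\chi\big)dx\ge0$$

and use (3.5), $A_h-a\le A_h$ and $d_h[\xi]\rightharpoonup0$. This gives

$$\liminf\frac1{t^2}\int_\Omega(A_h-a)\xi\cdot\xi\,dx\ge\mathcal D(\xi,\xi)+\int_\Omega\big(2H\xi\cdot\chi-(A-a)\chi\cdot\chi\big)dx .$$

For a column $\xi$ of $M_b$, the same expansion with $b-A_h$ and $\xi/t+\chi$ gives

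$$\liminf\frac1{t^2}\int_\Omega(b-A_h)\xi\cdot\xi\,dx\ge\int_\Omega\big(2H\xi\cdot\chi-(b-A)\chi\cdot\chi\big)dx .$$

Take $\chi=(A-a+\epsilon)^{-1}H\xi$ and $\chi=(b-A+\epsilon)^{-1}H\xi$, respectively, insert into (3.7), and let $\epsilon\searrow0$. Let $P_a,P_b$ be the orthogonal projections onto the kernels of $A-a$ and $b-A$, and let $\dagger$ denote the pseudoinverse. Monotone convergence shows that $P_aHM_a=P_bHM_b=0$ a.e. and

$$\int_\Omega\omega\,dx+\frac\gamma2+\mathcal Q(H)\le0,\qquad\omega:=M_a^2\cdot H(A-a)^\dagger H+M_b^2\cdot H(b-A)^\dagger H\ge0. \tag{3.8}$$

In particular $(\gamma A-Q)\cdot H=0$ a.e. We also have $P_aHP_a\ge0\ge P_bHP_b$, since this holds for each $H_h$.

*Step 4:* We test (3.3) along an admissible curve. For $l\in\mathbb N$ let $\Omega^l$ be the set where $|H|+|(A-a)^\dagger|+|(b-A)^\dagger|\le l$. Put

$$H_2:=P_a\big(H(A-a)^\dagger H+\tfrac1l\big)P_a-P_b\big(H(b-A)^\dagger H+\tfrac1l\big)P_b,\qquad B_\tau:=A+1_{\Omega^l}(\tau H+\tau^2H_2).$$

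On $\Omega^l$, the block of $B_\tau-a$ belonging to the range of $A-a$ is uniformly positive definite for small $\tau>0$. Its Schur complement, on the kernel of $A-a$, is

$$\tau P_aHP_a+\tau^2l^{-1}P_a+O(\tau^3),$$

uniformly on $\Omega^l$. Hence $B_\tau\ge a$ for small $\tau>0$. In the same way $B_\tau\le b$, so that $B_\tau\in\mathcal M$.

As $\tau\searrow0$, the quotient $(y_{B_\tau}-y)/\tau$ converges in $H^1$ to the function $u_l$ that is defined like $u$, with $1_{\Omega^l}H$ in place of $H$. By (3.3) and (3.2),

$$(u_l,\psi_j)^2\le C_zj^{k+2}\Big(\int_{\Omega^l}\big(\omega+\tfrac1l|M_a|^2+\tfrac1l|M_b|^2\big)dx+\frac\gamma2\|1_{\Omega^l}H\|^2+\mathcal Q(1_{\Omega^l}H)\Big).$$

Let $l\to\infty$. By (3.8) and $\|H\|\le1$, the limit of the bracket is nonpositive. Thus $(u,\psi_j)=0$ for all $j$, so that $u=0$ and $\mathcal Q(H)=0$. This contradicts (3.8) because $\gamma>0$, and (b) is proved. $\square$

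## 4 An example

Nonuniqueness for certain measurements is a known feature of nonlinear tracking problems, see [4]. The following example shows that it occurs for $(P)$, so that the exceptional set in Theorem 3.5 cannot be dropped.

Let $n=N=1$, $\Omega=(-1,1)$, $f=1$, and let $\gamma>0$ be arbitrary. If $B\in\mathcal M$ is even, then $\frac d{dx}y_B=-x/B$. Hence $y_B$ is even and decreases on $(0,1)$.

Now let $B_*=b$ on $(-1,0)$ and $B_*=a$ on $(0,1)$. Then $B_*\frac d{dx}y_{B_*}=x_0-x$ with $x_0=\frac{b-a}{2(a+b)}$. For $x>0$ the even part of $y_{B_*}$ has derivative

$$\frac12\Big(\frac{x_0-x}a-\frac{x_0+x}b\Big),$$

which is positive on $(0,2x_0^2)$. Define $g=-1$ for $|x|<x_0^2$, $g=1$ for $x_0^2<|x|<2x_0^2$, and $g=0$ elsewhere. Then

$$(y_{B_*},g)>0\ge(y_B,g)\qquad\text{for all even }B\in\mathcal M.$$

For $z=\ell g$ we have $J(B)=\frac12\|z\|^2-\ell(y_B,g)+O(1)$, uniformly in $B$ and $\ell$. If $\ell$ is large, no even coefficient is optimal. Since $J$ is invariant under $x\mapsto-x$, the reflection of any solution is a different solution. On symmetric meshes the set of discrete solutions is also invariant under reflection. By [5, Theorem 3.4] one can then select a sequence of discrete solutions with two different limit points.
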